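# Doomsday Equilibria with Private Coins

Claude

*Autonomous unpublished manuscript*

**Abstract.** In deterministic games with imperfect information, the existence of a doomsday equilibrium can be decided in exponential time for any number of players. This result of Chatterjee, Doyen, Filiot and Raskin concerns pure strategies. We ask what happens when the players toss private coins and both requirements of the equilibrium must hold with probability one.

For safety objectives, a player may have to randomize forever although nobody deviates. We prove that finite memory suffices nonetheless. Against coalitions that see the whole history, the existence problem for safety objectives is 2ExpTime-complete for two players, and RE-complete, hence undecidable, for three or more. Adding a public source of randomness makes it ExpTime-complete for any number of players. If the coins are private and the deviating players see only their own observations, it is RE-complete already for two players.

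## 1 Introduction

Multi-player games on graphs model protocols whose participants have their own goals and do not trust each other. Solution concepts designed for this setting include secure equilibria [15], doomsday equilibria [12] and strong secure equilibria [8]. In a doomsday equilibrium all players win, and each player alone guarantees that if he loses, then so does everybody else.

Under imperfect information, most synthesis problems for several players are undecidable [17, 18, 6]. Chatterjee, Doyen, Filiot and Raskin [12] showed that doomsday equilibria are an exception: their existence is ExpTime-complete for safety, reachability, Büchi, co-Büchi and parity objectives. The reason is that a profile of pure strategies has a single outcome. The players can agree on this play in advance, and what remains is one zero-sum game for each player.

Protocols, however, use random challenges and spot checks. In zero-sum games with imperfect information, randomized strategies are stronger than pure ones, and almost-sure winning is decidable for safety, reachability and Büchi objectives [14, 3]. Randomization has also been studied for Nash equilibria [20] and for teams without shared coins [7], in games where the state is public. To our knowledge it has not been studied for doomsday equilibria. We therefore ask: *does the existence of a doomsday equilibrium remain decidable when the players can toss coins?*

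**Example 1.** The following is a simple inspection game [1]. Bob keeps the books of Alice's firm. At the start he secretly decides whether to embezzle, and if he does, Alice has lost. Every day he secretly selects one of two ledgers, in which he hides the shortfall if there is one, and then Alice opens one ledger. If she finds a shortfall, the firm collapses and both lose. Otherwise she learns nothing. She may also liquidate the firm at any time, and then both lose. These are safety objectives.

There is no pure doomsday equilibrium. Alice must not liquidate while she finds nothing, so her inspections form a fixed sequence, which Bob can evade. If she tosses a coin every day, an honest Bob wins together with her, and a dishonest Bob loses with probability one. Moreover she can never stop tossing coins. If her inspections became deterministic after some history, Bob could embezzle and gamble on that history. □

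Thus coins are needed *while everybody is honest*, and no single play witnesses the equilibrium. The other players must then coordinate without knowing the outcome of these coins. Our results are listed in Table 1. Unless stated otherwise, a deviating coalition sees the whole history.

1. *(Structure.)* For safety objectives, if an equilibrium exists, then there is one in which the players take turns at randomizing and return to one agreed state after each turn. Hence finite memory suffices. This is unlike distributed synthesis, where safety objectives can require infinite memory [19].
2. *(Private coins.)* For safety objectives, existence is 2ExpTime-complete for two players and RE-complete for three or more. The undecidability arises although the arena has no chance moves and each player's retaliation problem is in ExpTime. If deviations are observation-based, the problem is RE-complete for two or more players.
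3. *(Public coins.)* With a public random beacon, existence for safety objectives is ExpTime-complete for any number of players.

| | safety, $n=2$ | safety, $n\ge3$ | reachability | Büchi, co-Büchi, parity |
|---|---|---|---|---|
| pure strategies [12] | ExpTime-C | ExpTime-C | ExpTime-C | ExpTime-C |
| private coins | 2ExpTime-C | RE-C | ExpTime-C | undecidable |
| private coins, observation-based deviations | RE-C | RE-C | – | – |
| public beacon | ExpTime-C | ExpTime-C | – | – |

*Table 1. Summary of the results. A dash marks a case not studied here.*

Several of our tools are known. Lemma 2 adapts the belief constructions of [14, 3], and the labels of Lemma 6 resemble the obligation sets of [10]. The machine encodings in Lemma 9 follow [17, 18]; see also [11, 16]. The last two columns of the table follow quickly from zero-sum results and methods. The main new steps are Lemma 4, which merges the branches created by a player's coins, and Lemmas 8 and 10, which force an honest player to test the others. Recurring certainty about the state is a hypothesis on the arena in [5], whereas here it is a conclusion about equilibria in arbitrary arenas.

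## 2 Doomsday Equilibria for Randomized Strategies

**Game arena.** We use the arenas of [12]. An arena for $n\ge2$ players consists of a finite set $S$ of states partitioned into $S_1,\dots,S_n$, an initial state $s_{\sf init}$, a finite set $\Sigma$ of actions, a transition function $\Delta:S\times\Sigma\to S$, and a partition $O_i$ of $S$ into *observations* for each player. The players move in cyclic order: $\Delta(s,a)\in S_{(i\bmod n)+1}$ for $s\in S_i$. Accordingly, a *sink* is an absorbing cycle of $n$ states.

We write $s\cdot x$ for the state reached from $s$ by $x\in\Sigma^*$. A *history* is a word $h\in\Sigma^*$, identified with its path from $s_{\sf init}$. A *play* is an infinite such word.

**Observations and strategies.** When $a$ is played in $s$, Player $i$ receives the *signal* ${\sf sig}_i(s,a)=(m,o)$. Here $o\in O_i$ contains $s\cdot a$, and the *move* $m$ is $a$ if $s\in S_i$ and a blank $\tau$ otherwise. We write ${\sf Obs}_i(s,x)$ for the sequence of his signals along $x$ from $s$, and omit $s$ when it is $s_{\sf init}$. A *view* is any finite sequence of pairs $(m,o)$ with actions at the turns of Player $i$ and $\tau$ elsewhere. It need not come from a history.

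A *strategy* $\lambda_i$ maps views to probability distributions on $\Sigma$. It is *pure* if these are Dirac distributions, and has *finite memory* if it is computed by a deterministic finite automaton reading the view. A view is *compatible* with $\lambda_i$ if each action in it has positive probability given the preceding signals. A *selection* of $\lambda_i$ is a pure strategy that, after every view, plays an action in the support of $\lambda_i$. In a profile $\Lambda=(\lambda_1,\dots,\lambda_n)$ the players randomize independently.

**Winning objectives.** Player $i$ has an objective $\varphi_i$, which is a set of plays. A safety objective requires staying in a set $T_i\subseteq S$, and a reachability objective requires visiting $T_i$. Büchi, co-Büchi and parity objectives are as usual. Objectives need not be observable.

**Deviations.** A *deviation against Player $i$ from $s$* is a function $\delta:\Sigma^*\to\Sigma$ that prescribes the actions of all other players. It is *observation-based* if $\delta(x)=\delta(y)$ whenever some Player $k\ne i$ moves after $x$ and ${\sf Obs}_k(s,x)={\sf Obs}_k(s,y)$. Randomized deviations are mixtures of pure deviations of the same kind, so allowing them would not change the definition below.

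Both kinds of deviations have the following properties.

- **(D1)** If $\delta$ is a deviation from $s$, then $y\mapsto\delta(xy)$ is a deviation from $s\cdot x$.
- **(D2)** If $\delta'$ is a deviation from $s\cdot x$, then some deviation $\delta$ from $s$ is consistent with $x$ and satisfies $\delta(xy)=\delta'(y)$. Indeed, the coalition can play its letters of $x$ by counting steps.
- **(D3)** The deviations from $s$ form a compact subset of $\Sigma^{\Sigma^*}$.

**Doomsday equilibria.** A profile $\Lambda$ is a *randomized doomsday equilibrium* (RDE) if:

1. $\Pr_\Lambda(\bigcap_i\varphi_i)=1$;
2. each $\lambda_i$ is *retaliating*: $\Pr_{\lambda_i,\delta}(\varphi_i\cup\bigcap_j\overline{\varphi_j})=1$ for every deviation $\delta$ against Player $i$.

It is a *weak RDE* if condition 2 is required only for observation-based deviations. Condition 2 says that $\varphi_j\setminus\varphi_i$ has probability zero for every $j\ne i$.

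**Relation with pure and secure equilibria.** Against a pure strategy, any consistent play can be produced by counting steps. So for pure profiles both notions coincide with that of [12].

For two players, take winning probabilities as payoffs. A profile with payoffs $(1,1)$ is a secure equilibrium [15] if neither player has a strategy that keeps his own payoff and lowers the other's. Every two-player weak RDE is such a profile.

## 3 Complexity of RDE with Private Coins

This section establishes two theorems.

**Theorem 1.** *Consider arenas in which all objectives are safety objectives.*

1. *If an RDE exists, then one exists whose strategies have finite memory and use only uniform distributions. The same holds for weak RDE.*
2. *The existence of an RDE is 2ExpTime-complete for two players, and RE-complete for every $n\ge3$.*
3. *The existence of a weak RDE is RE-complete for every $n\ge2$.*

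**Theorem 2.** *The existence of an RDE is ExpTime-complete for reachability objectives. It is undecidable for Büchi, for co-Büchi and for parity objectives, already with two players.*

Up to Lemma 5 we treat RDE and weak RDE together. One kind of deviation is fixed, and all notions refer to that kind.

**Beliefs and threats.** For safety and for reachability objectives, $\varphi_j\setminus\varphi_i$ is the set of plays that visit a set $E_{ij}$ and never visit a set $K_{ij}$. For safety, $E_{ij}=S\setminus T_i$ and $K_{ij}=S\setminus T_j$. For reachability, $E_{ij}=T_j$ and $K_{ij}=T_i$. For a signal $\eta$ of Player $i$, let
$${\sf post}_{ij}(s,\eta)=\{s\cdot a\mid a\in\Sigma,\ {\sf sig}_i(s,a)=\eta\}\setminus K_{ij}.$$

The *belief* $B_i(u)$ after a view $u$ is a set of triples $(s,j,b)$ with $j\neq i$ and $b\in\{0,1\}$. It contains $(s,j,b)$ if some history with view $u$ ends in $s$, avoids $K_{ij}$, and visits $E_{ij}$ exactly if $b=1$. A belief also records whose turn it is.

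For a belief $B$, let $B\cdot\eta$ be the set of $(s',j,b')$ such that $(s,j,b)\in B$ and $s'\in{\sf post}_{ij}(s,\eta)$ for some $s,b$, where $b'=1$ iff $b=1$ or $s'\in E_{ij}$. Then $B_i(u\eta)=B_i(u)\cdot\eta$. A *threat* of $B$ is a pair $(s,j)$ with $(s,j,1)\in B$.

A *plan* for Player $i$ is a nonempty prefix-closed set $V$ of sequences of signals. It *offers* the action $a$ at $v$ if $v(a,o)\in V$ for some $o$. We write $V^{\le m}$ for its truncation at length $m$. A word $x$ *follows $V$ from $s$* if, for every prefix $ya$ of $x$ with $a\in\Sigma$:

- ${\sf Obs}_i(s,y)$ is a non-maximal element of $V$, and
- if $s\cdot y\in S_i$, then $V$ offers $a$ at ${\sf Obs}_i(s,y)$.

The plan *counters* the threat $(s,j)$ if for every deviation $\delta$ from $s$ there is a *witness*: a word $x$ that is consistent with $\delta$, follows $V$ from $s$, and satisfies
$$s\cdot x\in K_{ij}\quad\text{or}\quad{\sf Obs}_i(s,x)\notin V.$$
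In words, by playing the offered actions at random, Player $i$ has a chance either to remove the threat or to see something unplanned.

**Lemma 1.**
*(a) If $V^{\le m}$ counters a threat, then so does $V$. If $V$ counters a threat, then so does $V^{\le m}$ for all large $m$.*

*(b) Let $\lambda_i$ be retaliating and let $u$ be compatible with $\lambda_i$. Let $V$ be a plan without maximal elements that offers $a$ at $v\in V$ whenever $uv(a,o)$ is compatible with $\lambda_i$. Then $V$ counters every threat of $B_i(u)$.*

*Proof.* (a) The witnesses for $V^{\le m}$ are the witnesses for $V$ of length at most $m$. The deviations consistent with a given word form an open set, so by (D3) finitely many witnesses serve for all deviations.

(b) Suppose that a deviation $\delta'$ from $s$ has no witness for the threat $(s,j)$. Take a history $h$ with view $u$ that ends in $s$, visits $E_{ij}$ and avoids $K_{ij}$. By (D2) the coalition can play along $h$ and then use $\delta'$. Since $u$ is compatible with $\lambda_i$, the history $h$ then has positive probability.

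By induction on $|x|$, every continuation $x$ of $h$ with positive probability follows $V$ from $s$ and, not being a witness, has ${\sf Obs}_i(s,x)\in V$ and $s\cdot x\notin K_{ij}$. Hence $\varphi_j\setminus\varphi_i$ has positive probability, a contradiction. □

Let $W$ be a set of beliefs of Player $i$. A move $m$ (an action at his turn, $\tau$ otherwise) is *$W$-allowed* at $B$ if $B\cdot(m,o)\in W$ for all $o\in O_i$. Let $V(W,B)$ be the plan consisting of all sequences of signals whose moves are successively $W$-allowed, starting from $B$. A word that follows this plan never leaves it, so every witness for it ends in $K_{ij}$.

We call $W$ *closed* if every $B\in W$ has a $W$-allowed move and $V(W,B)$ counters every threat of $B$. Both conditions on $B$ are monotone in $W$, so there is a largest closed set $W_i$.

**Lemma 2.**
*(a) Suppose that after some history the belief of Player $i$ is in a closed set $W$, and that from then on he plays uniformly among the $W$-allowed actions. Then against every deviation, each event $\varphi_j\setminus\varphi_i$ has conditional probability zero.*

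*(b) If $\lambda_i$ is retaliating, then $B_i(u)\in W_i$ for every compatible view $u$. In particular, every action that $\lambda_i$ plays with positive probability after $u$ is $W_i$-allowed.*

*(c) For unrestricted deviations, $W_i$ is computable in exponential time.*

*Proof.* (a) The belief stays in $W$. By Lemma 1(a), there is one $m$ such that $V(W,B)^{\le m}$ counters every threat of every $B\in W$. If the current history ends in $s$ and has visited $E_{ij}$ but not $K_{ij}$, then $(s,j)$ is a threat of the current belief. By (D1), $K_{ij}$ is then visited within $m$ steps with probability at least $|\Sigma|^{-m}$. So almost every play that visits $E_{ij}$ visits $K_{ij}$.

(b) Let $W=\{B_i(u)\mid u\text{ is compatible with }\lambda_i\}$. Compatibility of $u(m,o)$ does not depend on $o$, so every move that extends a compatible view to a compatible view is $W$-allowed. Thus every belief in $W$ has an allowed move, and Lemma 1(b) applies to $V(W,B_i(u))$. Hence $W$ is closed.

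(c) Start from all beliefs and repeatedly delete those that violate one of the two conditions. By determinacy, $V(W,B)$ counters $(s,j)$ iff Player $i$ can force a visit to $K_{ij}$ from $(B,s)$, using allowed moves, in the perfect-information game on pairs of a belief and a state. This game has exponential size. □

We call the strategy of Lemma 2(a) for $W_i$ the *fallback strategy* of Player $i$.

A *configuration* is a tuple $c=(s,B_1,\dots,B_n)$ of a state and a belief for each player. It evolves by $c\cdot a=(s\cdot a,(B_i\cdot{\sf sig}_i(s,a))_i)$. There are exponentially many configurations. We write $c_{\sf init}$ for the initial one and $c(h)=c_{\sf init}\cdot h$. The notations ${\sf sig}_i(c,a)$ and ${\sf Obs}_i(c,x)$ refer to the state of $c$.

A configuration is *good* if $B_i\in W_i$ for all $i$ and, in the case of safety objectives, $s\in\bigcap_iT_i$. A word is *good from $c$* if all configurations along it, including the first and last, are good, and each action is allowed at the belief of the player who plays it. By condition 1 and Lemma 2(b):

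$(*)$ *In an equilibrium, every history of positive probability is good from $c_{\sf init}$.*

**Safety objectives.** We replace the single play of [12] by finite trees whose branches all end in the same configuration. For $X\subseteq\Sigma^\ell$ read from a configuration $c$, let ${\sf Pref}(X)$ be its set of prefixes, and let $V_k(X)=\{{\sf Obs}_k(c,y)\mid y\in{\sf Pref}(X)\}$.

An *audit of Player $i$ from $c$ to $c'$* is a nonempty set $X\subseteq\Sigma^\ell$, for some $\ell\ge1$, such that:

- **(A1)** every $x\in X$ is good from $c$, and $c\cdot x=c'$;
- **(A2)** if $ya,y'a'\in{\sf Pref}(X)$, some Player $k\ne i$ moves after $y$, and ${\sf Obs}_k(c,y)={\sf Obs}_k(c,y')$, then $a=a'$;
- **(A3)** $V_i(X)$ counters every threat of the belief of Player $i$ in $c$.

By (A2) with $y=y'$, an audit branches only at the turns of Player $i$. Hence ${\sf Obs}_i(c,y)$ determines $y\in{\sf Pref}(X)$.

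**Lemma 3 (Padding).** *Let $X$ be an audit of Player $i$ from $c\cdot y$ to $c'$, where $y$ is good from $c$, and let $z$ be good from $c'$. Then $yXz$ is an audit of Player $i$ from $c$ to $c'\cdot z$.*

*Proof.* Only (A3) needs an argument. Take a threat $(s,j)$ at $c$ and a deviation $\delta$ from $s$. Let $w$ be the word of length $|y|$ in which Player $i$ plays his letters of $y$ and the coalition follows $\delta$.

If $w$, read from $s$, meets $K_{ij}$ or departs from the signals ${\sf Obs}_i(c,y)$, then its shortest prefix that does so is a witness. Otherwise $(s\cdot w,j)$ is a threat at $c\cdot y$. By (D1) and (A3) for $X$, the word $w$ then extends to a witness. □

**Lemma 4 (Merging).** *Let $\Lambda$ be an equilibrium for safety objectives, $h$ a history of positive probability, and $i$ a player. There are histories $h'$ and $h''$ of positive probability, with $h'$ extending $h$ and $h''$ properly extending $h'$, such that Player $i$ has an audit from $c(h')$ to $c(h'')$.*

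*Proof.* Fix a selection $\mu_k$ of $\lambda_k$ for each $k\ne i$. Let $Y$ be the set of extensions of $h$ in which, after $h$, each Player $k\neq i$ follows $\mu_k$ and Player $i$ plays actions in the support of $\lambda_i$. Every element of $Y$ has positive probability under $\Lambda$ and has a proper extension in $Y$. For $y\in Y$ and $t\ge|y|$, consider the nonempty set
$$R_t(y)=\{c(z)\mid z\in Y \text{ extends } y,\ |z|=t\}.$$

Among the pairs $(h',R)$ with $h'\in Y$ for which $I=\{t\mid R_t(h')=R\}$ is infinite, choose one with $|R|$ minimal. Such pairs exist because there are finitely many configurations.

Let $z\in Y$ extend $h'$. Then $R_t(z)\subseteq R$ for all $t\in I$ with $t\ge|z|$. By minimality, no proper subset of $R$ equals $R_t(z)$ for infinitely many $t$. Therefore
$$R_t(z)=R\quad\text{for all sufficiently large }t\in I.\tag{1}$$

The plan $V=\{{\sf Obs}_i(c(h'),x)\mid h'x\in Y\}$ satisfies the hypothesis of Lemma 1(b) with $u={\sf Obs}_i(h')$. So there is $m\ge1$ such that $V^{\le m}$ counters every threat of Player $i$ at $c(h')$. Let $z_1,\dots,z_r$ be all the extensions of $h'$ in $Y$ of length $|h'|+m$.

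Fix $c'\in R$. By (1), there is a single $t$ with $c'\in R_t(z_p)$ for all $p$. Extend each $z_p$ to a history $h'x_p\in Y$ of length $t$ with $c(h'x_p)=c'$, and let $X=\{x_1,\dots,x_r\}$.

Condition (A1) holds by $(*)$. Condition (A2) holds because the other players follow the pure strategies $\mu_k$ after the fixed history $h'$. Condition (A3) holds by Lemma 1(a), since $V_i(X)^{\le m}=V^{\le m}$. We take $h''=h'x_1$. □

**Lemma 5.** *For safety objectives, an equilibrium exists iff there is a word $h_0$, good from $c_{\sf init}$, such that every player has an audit from $c(h_0)$ to $c(h_0)$.*

*Proof.* Suppose that an equilibrium exists. Apply Lemma 4 to Players $1,\dots,n$ in turn, each time continuing from the last history obtained, and repeat this cycle forever. Two cycles start in the same configuration, say after histories $h_0$ and $h_1$. Between them each player has an audit. By $(*)$ and Lemma 3, the portions of $h_1$ before and after this audit extend it to an audit from $c(h_0)$ to $c(h_1)=c(h_0)$.

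Conversely, let $X_1,\dots,X_n$ be audits from $c=c(h_0)$ to $c$. Divide time into *blocks* following the schedule
$$\{h_0\},\ X_1,\dots,X_n,\ X_1,\dots,X_n,\ \dots$$
The blocks have fixed lengths, so every player knows the current one. In a block $X$, Player $k$ considers the signals $v$ that he has received since the block began. While $v\in V_k(X)$, he plays uniformly among the actions that $V_k(X)$ offers at $v$. As soon as $v\notin V_k(X)$, he *switches* to his fallback strategy forever.

Suppose that everybody follows this profile. In the block $X_i$, a Player $k\ne i$ is offered a single action by (A2), and Player $i$ knows the word played so far. Hence the word played in each block belongs to that block, and nobody switches. By (A1) the play stays in $\bigcap_iT_i$.

Now fix $i$, $j\neq i$ and a deviation against Player $i$. His belief depends only on his signals. So by (A1), until he switches, his belief at the start of each audit is his component of $c$, and all his moves are $W_i$-allowed. If he switches, his belief at that moment is therefore in $W_i$. By Lemma 2(a), the plays in $\varphi_j\setminus\varphi_i$ on which he switches have probability zero.

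Finally, consider a history at the start of a block $X_i$ on which he has not switched, and which has visited $E_{ij}$ but not $K_{ij}$. Its last state forms with $j$ a threat at $c$. By (A3) and (D1), with probability at least $|\Sigma|^{-\ell}$, where $\ell$ is the length of $X_i$, the play visits $K_{ij}$ or he switches during this block. The block $X_i$ recurs forever. So the plays in $\varphi_j\setminus\varphi_i$ on which he never switches also have probability zero. □

The strategies just constructed remember only a belief, a position in the schedule and the signals of the current block. This proves Theorem 1(1).

The construction works with any closed sets in place of the $W_i$. By Lemma 1(a), closedness is certified by a truncation depth, and it is decidable whether a finite plan counters a threat. So closed sets, a depth, a word $h_0$ and $n$ audits form a finite certificate that can be checked. Thus *the existence of an RDE and the existence of a weak RDE are both recursively enumerable* for safety objectives.

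**Two players.** In Lemmas 6 and 7, $n=2$ and deviations are unrestricted. Fix Player $i$, let $k$ be the other player, and write ${\sf post}$ for ${\sf post}_{ik}$. We identify a threat $(s,k)$ with $s$. Fix a good configuration $c$, and let $U_0$ be the set of threats of Player $i$ at $c$.

**Lemma 6.** *Let $X\subseteq\Sigma^\ell$ satisfy (A2). Then $X$ satisfies (A3) iff there is a labelling $U:{\sf Pref}(X)\to2^S$ with $U(\varepsilon)=U_0$ such that:*

**(L)** *for every node $y$ and every $s\in U(y)$, some child $ya$ satisfies ${\sf post}(s,{\sf sig}_i(c\cdot y,a))\subseteq U(ya)$.*

Note that (L) forces the leaves to be labelled $\emptyset$.

*Proof.* Given a labelling, a threat and a deviation, we build a witness letter by letter. We maintain a node $y$ that gives Player $i$ the same signals as the word built so far, and whose label contains the current state $s$. Let $ya$ be the child given by (L). At a turn of Player $i$ we append $a$, and otherwise we append the action of the deviation.

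If the resulting signal differs from ${\sf sig}_i(c\cdot y,a)$, then we have left $V_i(X)$, because $ya$ is the only child with that move of Player $i$. Otherwise the new state is in $K_{ik}$ or in $U(ya)$. In the last case we continue from $ya$. The tree is finite, so we obtain a witness.

Conversely, let $U(y)$ be the set of states $s\notin K_{ik}$, with the same owner as the state of $c\cdot y$, that are countered by the plan of the subtree at $y$. This set is empty at the leaves. Suppose that (L) fails for $s\in U(y)$ at an inner node. Then for each child $ya$, some successor of $s$ outside $K_{ik}$ gives the expected signal and admits a deviation without a witness in the subtree at $ya$. At a turn of Player $i$, this successor is $s\cdot a$. At a turn of Player $k$ there is only one child, and he can move to this successor. Combining these deviations gives a deviation from $s$ without a witness, a contradiction.

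By (A3) we have $U_0\subseteq U(\varepsilon)$, and shrinking the label of the root preserves (L). □

**Lemma 7 (2ExpTime-easiness).** *For two players with safety objectives, the existence of an RDE is in 2ExpTime.*

*Proof.* By Lemmas 2(c) and 5, it suffices to decide whether Player $i$ has an audit from $c$ to $c$. We use a perfect-information game between Eve and Adam that tracks the knowledge of Player $k$.

A position is a nonempty set of pairs $(d,U)$, where $U\subseteq S$ and the configurations $d$ are good and have the same player to move. The initial position is $\{(c,U_0)\}$. A round goes as follows.

- For each pair $(d,U)$, Eve chooses a nonempty set $A$ of actions that are good from $d$, and a set $U_a\subseteq S$ for each $a\in A$. Every $s\in U$ must satisfy ${\sf post}(s,{\sf sig}_i(d,a))\subseteq U_a$ for some $a\in A$. At a turn of Player $k$, the set $A$ must be the same singleton for all pairs.
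- Adam chooses a signal $\eta$ of Player $k$. The next position is the set of all chosen pairs $(d\cdot a,U_a)$ with ${\sf sig}_k(d,a)=\eta$. He must choose $\eta$ so that this set is nonempty.

Eve wins if the position $\{(c,\emptyset)\}$ is reached after at least one round. The game has doubly exponentially many positions and moves, so it can be solved in doubly exponential time. We show that Eve wins iff an audit exists.

Take an audit labelled as in Lemma 6. After Adam has chosen the signals $v$, Eve keeps the position inside
$$\{(c\cdot y,U(y))\mid y\in{\sf Pref}(X),\ {\sf Obs}_k(c,y)=v\}.$$
To do so, she picks for each pair a node that represents it and copies its children and their labels. This is legal by (A1), (A2) and (L). She wins within $\ell$ rounds.

Conversely, by König's lemma a winning strategy of Eve unfolds into a finite labelled tree of words that are good from $c$. This tree satisfies (A2) and (L), and each leaf leads to $c$ and has label $\emptyset$. It remains to give the leaves the same length.

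Whether a node $y$ is a leaf depends only on $v={\sf Obs}_k(c,y)$. For each $v$ that occurs at a leaf, choose one leaf $w_v$ with these signals. It is a nonempty good word from $c$ to $c$. Let $\ell$ be a common multiple of the lengths $|w_v|$. Extend every leaf with signals $v$ by copies of $w_v$ up to length $\ell$, and label the new nodes $\emptyset$. The extension depends only on what Player $k$ has seen, so (A2) is preserved. By Lemma 6 the result is an audit. □

**Lower bounds.** We show that the need to retaliate can force Player 1 to act as an adversarial environment for the others. A *team game* consists of:

- an $n$-player arena $H$ whose initial state $q_0$ belongs to Player 2, and in which the signals of Player 1 reveal every action;
- disjoint sets $C$ of *chance* states and $F$ of *final* states, all belonging to Player 1, where $F$ is a union of observations for every player;
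- deterministic finite automata $\mathcal A_1,\dots,\mathcal A_r$ over $\Sigma$, with $r\ge1$.

A *run* is a word that leads from $q_0$ to its first visit to $F$. The team *wins* if there are pure strategies $\mu_1,\dots,\mu_n$ such that every play that follows them outside $C$, with arbitrary actions in $C$, begins with a run accepted by all the automata.

**Lemma 8.** *From an $n$-player team game one can construct in polynomial time an $n$-player arena with safety objectives that has an RDE iff the team wins.*

**Lemma 9.** *Deciding whether the team wins is 2ExpTime-hard for $n=2$ and RE-hard for every $n\ge3$.*

**Lemma 10.** *For safety objectives and every $n\ge2$, the existence of a weak RDE is RE-hard, even if Player 1 has a single observation. For two players, so is the existence of a secure equilibrium with payoffs $(1,1)$ in randomized strategies.*

In Lemma 8 the team game is repeated forever, and Player 1 makes the chance moves. A coalition that has secretly harmed him escapes punishment if, in every run, it can name one chance move that he will not make. So in some run he must give positive probability to every behaviour of chance. In Lemma 10 the ignorance of the deviating player takes the place of a third player. Full proofs are in the appendix. Together with Lemmas 5 and 7, they complete the proof of Theorem 1.

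**Other objectives.**

*Proof of Theorem 2.* For reachability objectives, an RDE exists iff some word that is good from $c_{\sf init}$ visits every $T_i$. Necessity follows from condition 1 and $(*)$. For sufficiency, each player follows this word and switches to his fallback strategy at its end, or at his first unexpected signal. Lemma 2(a) then gives condition 2. By Lemma 2(c), the existence of such a word is decidable in exponential time.

For the lower bounds we use two results on deterministic zero-sum games, in which Player 1 has imperfect information and randomizes, and his opponent has perfect information. Almost-sure winning is ExpTime-hard for reachability objectives [14]. It is undecidable for co-Büchi objectives that need not be observable ([13], building on [2]). A concurrent move is modelled in our arenas by letting the opponent move first, unobserved.

If Player 2 is given the objective that contains all plays, then an RDE exists iff Player 1 wins almost surely. This settles reachability, co-Büchi and parity objectives.

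For Büchi objectives, take a zero-sum game in which Player 1 must eventually stay in a set $T$. Let Player 2 first choose publicly between a sink where both players win and a copy of this game. In the copy, Player 1 has no Büchi state, and the Büchi states of Player 2 are those outside $T$. An RDE exists iff Player 1 can retaliate in the copy, that is, iff he wins the co-Büchi game almost surely. □

## 4 Complexity of RDE with a Public Beacon

We now add a *beacon*. Before each step, a letter of $\Sigma$ is drawn uniformly and independently, and is shown to everybody. Strategies and deviations may depend on all letters drawn so far. Private coins remain available, and deviations are unrestricted.

**Theorem 3.** *With a beacon, the existence of an RDE for safety objectives is ExpTime-complete. The upper bound holds when the number of players is part of the input, and the lower bound holds for two players.*

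*Proof.* We keep the sets $W_i$ of Section 3. Call a view compatible with $\lambda_i$ if it is compatible for some values of the beacon. The proofs of Lemmas 1(b) and 2(b) then apply unchanged, so $(*)$ holds. Lemma 2(a) also holds, by conditioning on the beacon, which the fallback strategy ignores.

Let $D$ be a set of good configurations. An action $a$ is a *$D$-action* at $d$ if it is good from $d$ and $d\cdot a\in D$. For $j\ne i$, consider the following game on pairs $(d,s)\in D\times S$. Eve chooses a $D$-action $a$ at $d$, Adam chooses $s'\in{\sf post}_{ij}(s,{\sf sig}_i(d,a))$, and the game moves to $(d\cdot a,s')$. Eve wins iff Adam is eventually unable to move.

Call $D$ *stable* if every $d\in D$ has a $D$-action and, for every player $i$ and every threat $(s,j)$ of his belief in $d$, Eve wins from $(d,s)$. These conditions are monotone in $D$. So the largest stable set can be computed in exponential time by repeated deletion. We claim that an RDE exists iff some stable set contains $c_{\sf init}$.

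Let $D$ be stable with $c_{\sf init}\in D$. The beacon defines a *reference path* in $D$: at $d$, take the letter drawn if it is a $D$-action, and a fixed $D$-action otherwise. Each player follows this path while his signals agree with it, and otherwise switches to his fallback strategy. Condition 1 holds. As in Lemma 5, a player switches only at a belief in $W_i$, so Lemma 2(a) covers the plays on which he switches.

Suppose that Player $i$ has not switched and that the actual history has visited $E_{ij}$ but not $K_{ij}$. Then Eve wins, within $M=|D||S|$ rounds, from the pair formed by the reference configuration and the actual state. With probability at least $|\Sigma|^{-M}$ the next letters drawn agree with her choices. In that case the play visits $K_{ij}$ or Player $i$ switches. Condition 2 follows.

Conversely, let $\Lambda$ be an RDE, and let $D$ be the set of configurations of histories of positive probability. By $(*)$ they are good, and each action played there with positive probability is a $D$-action. Suppose that Adam wins from $(c(h),s)$, where $h$ has positive probability together with beacon letters $\beta$, and $(s,j)$ is a threat of Player $i$ at $c(h)$.

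The coalition first plays along a history that gives Player $i$ the same view as $h$, ends in $s$, visits $E_{ij}$ and avoids $K_{ij}$. This history occurs together with $\beta$ with positive probability. From then on the coalition extends $h$ to a fictitious history that has positive probability under $\Lambda$ for the actual beacon letters. At a turn of Player $i$, it appends his actual action. At another turn, it appends any action in the support of the mover's strategy, and actually plays an action that realizes Adam's answer.

Adam can always answer. So the two histories keep giving Player $i$ the same signals, and the actual play never visits $K_{ij}$. This contradicts condition 2. By determinacy, $D$ is stable.

For hardness, take two players and $T_2=S$. An RDE exists iff Player 1 can stay in $T_1$ almost surely. By fixing the beacon letters and taking a selection, this holds iff he can do so with a pure strategy. Zero-sum safety games with imperfect information are ExpTime-hard [4]. □

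## 5 Conclusion

For safety objectives, the decidability of doomsday equilibria survives public randomness but, from three players on, not private randomness. Private coins let the duty to retaliate create the uncertainty that makes distributed synthesis undecidable. Yet this uncertainty can always be cleared at regular intervals, so every positive instance has a finite-state equilibrium, which a search will eventually find.

We have not studied weak RDE for other objectives. It would also be useful to know which observation structures keep the existence of audits decidable for three or more players.

## Appendix A. Lower Bounds for Safety Objectives

### A.1 Proof of Lemma 8

**Construction.** The actions of the new arena $G$ are triples $(a,g,e)\in\Sigma\times\Sigma\times\{0,\dots,r\}$. The first component is an action of $H$, and is what $\mathcal A_1,\dots,\mathcal A_r$ read. The second component is a *guess*. A further automaton $\mathcal A_0$, of polynomial size, reads the triples. It accepts a run iff at every chance state the action of $H$ equals the guess in the preceding move, which is a move of Player $n$.

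The states of $G$ are an initial state, two sinks ${\sf Doom}$ and ${\sf Theft}$, and triples $(q,e,z)$, where $q$ is a state of $H$, $e$ is the *mode*, and $z$ is a state of $\mathcal A_e$. Let $z_e$ be the initial state of $\mathcal A_e$. The very first action, played by Player 2, fixes the mode $e$ by its third component, and is otherwise treated as played in $(q_0,e,z_e)$.

In a state $(q,e,z)$, the first applicable rule below is used.

1. If Player 1 moves and his third component is $0$, the play goes to ${\sf Doom}$. We say that he *stops*.
2. If $q\notin F$, then $q$ and $z$ are updated by the action.
3. If $e=0$ and $z$ is accepting, the play goes to ${\sf Doom}$.
4. If $e\ge1$ and $z$ is rejecting, the play goes to ${\sf Theft}$.
5. Otherwise a new run starts in $(q_0,e,z_e)$.

Outside the sinks, each player receives only his observation of $q$, and the initial state looks like $q_0$. The set $T_1$ consists of the initial state and the triples with $e\ge1$. For $k\ge2$, the set $T_k$ contains every state outside ${\sf Doom}$. These players lose only when everybody does, so all their strategies are retaliating.

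**From a winning team to an RDE.** Let $\mu$ be winning. By König's lemma, its runs have length at most some $L$. In $G$ the players follow $\mu$ afresh in each run, with a fixed guess and third component $1$. Player 1 chooses the action of $H$ uniformly at chance states. He stops at his first turn after another player has departed from $\mu$ in $H$, which he can detect. Condition 1 holds.

Consider any deviation against Player 1. He continues from a final state only after a run that followed $\mu$, so ${\sf Theft}$ is never reached. Hence in a mode $e\ge1$ he loses only in ${\sf Doom}$.

In mode $0$, given any history at the start of a run, all his chance actions in that run match the guesses with probability at least $|\Sigma|^{-L}$. The play then reaches ${\sf Doom}$ by rule 1 or rule 3. So ${\sf Doom}$ is reached almost surely, and condition 2 holds.

**From an RDE to a winning team.** Let $\Lambda$ be an RDE, and fix selections $\nu_k$ of $\lambda_k$ for $k\ge2$. Let $Y$ be the tree of histories consistent with the $\nu_k$ and with the support of $\lambda_1$. By condition 1 these histories stay in $T_1$. In particular, Player 1 never stops in $Y$.

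A *variant* of $y\in Y$ is obtained by changing the second and third components of the actions of Players $2,\dots,n$. Until it reaches a sink, a variant gives Player 1 the same signals as $y$.

Every run completed in $Y$ is accepted by $\mathcal A_1,\dots,\mathcal A_r$. Indeed, if $\mathcal A_e$ rejected one, the coalition could play along the variant with mode $e$ and reach ${\sf Theft}$ with positive probability, contrary to condition 2.

For each $y\in Y$ at which a run starts, consider a perfect-information reachability game on the subtree of $Y$ below $y$. At a chance state, Adam names $g\in\Sigma$ and Eve must move to a child whose action has first component $g$. She loses if there is none. At other states she moves to any child. She wins on reaching $F$.

Suppose that Adam wins from every such $y$. Let the coalition choose mode $0$ and play so that the actual history is a variant of a history in $Y$, which it tracks. This is possible because it sees the actions of Player 1, and these lie in the support of $\lambda_1$. Before each chance state, Player $n$ guesses the letter named by Adam's strategy for the current run. After a mismatch he guesses arbitrarily until the run ends.

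While all guesses of a run are matched, the tracked history is consistent with Adam's strategy, so it does not reach $F$. Hence rule 3 never applies, and ${\sf Doom}$ is never reached. Player 1 loses and Player 2 wins with probability one, a contradiction.

By determinacy, Eve wins from some $y$. Her strategy defines a pure strategy $\mu_1$ in $H$, since Player 1 sees all chance actions. For $k\ge2$, the strategy $\nu_k$ continued after the fixed view ${\sf Obs}_k(y)$ defines a pure strategy $\mu_k$ in $H$, since Player $k$ can reconstruct his signals in $G$ from those in $H$. For every choice of the chance actions, these strategies produce a run that is completed in $Y$, and is therefore accepted. So the team wins. □

### A.2 Proof of Lemma 9

We describe the games as protocols. Moves without effect are inserted to respect the cyclic order. Chance chooses among several options through a fixed surjection from $\Sigma$. The state records the last action, which is shown to Player 1 only. The other players observe whether the state is final, and otherwise *only* what is specified. The automata parse a run by simulating the arena.

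**Two players.** It is 2ExpTime-hard to decide whether an alternating Turing machine accepts a given input in space $2^p$, with $p$ in unary [9]. We assume that all computations halt, and that each non-halting configuration has two successors, indexed by $d\in\{0,1\}$. Machine configurations are words of length $2^p$. The letter at position $\alpha$ of the $d$-successor is a function ${\sf next}_d$ of the letters at positions $\alpha-1,\alpha,\alpha+1$, with a border symbol at the ends.

The arena implements the following protocol.

1. Chance chooses an address $\alpha\in\{0,1\}^p$, bit by bit. The arena does not store it.
2. Player 2 writes a sequence of cells, each consisting of $p$ address bits and a letter. After each cell, Player 1 either marks it or not. The configuration ends with the first cell whose address is $1^p$.
3. The arena remembers the first control state written in the configuration. If it is accepting, the play enters $F$. If it is rejecting or absent, the play enters a non-final sink. Otherwise a bit $d$ is chosen, by Player 2 if the state is existential and by chance if it is universal, and the protocol returns to step 2.

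Player 2 observes the bits $d$. The automata check that:

- in each configuration the addresses start at $0^p$ and increase by one (one automaton for each bit, which must flip iff all lower bits are $1$);
- the first configuration is the initial one;
- the address of every marked cell is $\alpha$ (one automaton for each bit);
- each configuration has exactly one marked cell, and from the second configuration on, its letter is ${\sf next}_d$ of the three letters around the previous mark.

The arena and the $O(p)$ automata have polynomial size.

If the machine accepts, the team wins: Player 2 follows an accepting strategy, and Player 1 marks the cells with address $\alpha$.

Conversely, suppose that the team wins. For a fixed sequence of universal choices, what Player 2 writes does not depend on $\alpha$. The checks succeed for every $\alpha$, so by induction each configuration is the $d$-successor of the previous one. Every play reaches $F$, so the machine accepts.

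**Three players.** Let $M$ be a deterministic Turing machine started on the empty tape. Encode its configurations as words over an alphabet $\Gamma$, padded with blanks. The initial words and the halting words form regular languages. The successor relation ${\sf Succ}$ on words of equal length is recognized by a finite automaton reading both words in parallel. The machine halts iff there is a *halting sequence* $w_0,\dots,w_N$, meaning that $w_0$ is initial, $w_N$ is halting, and $(w_t,w_{t+1})\in{\sf Succ}$ for $t<N$.

Time is divided into ticks of equal length. At tick $t=0,1,\dots$, Player 1 either announces ${\sf last}$ or lets chance choose among ${\sf wait}$, ${\sf same}$ and ${\sf next}$. This continues as long as the result is ${\sf wait}$.

After ${\sf same}$ or ${\sf last}$ at tick $t$, Players 2 and 3 each receive a start signal at tick $t$. After ${\sf next}$, Player 2 receives it at tick $t$ and Player 3 at tick $t+1$. Each of them observes his own start signal, and then writes one letter per tick until he writes an end marker. When both have finished, the play enters $F$.

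Let $u$ and $u'$ be the words of Players 2 and 3. A single automaton checks that:

- $u=u'$ after ${\sf same}$ or ${\sf last}$, and $(u,u')\in{\sf Succ}$ after ${\sf next}$;
- $u$ is initial if $t=0$, and halting after ${\sf last}$.

Given a halting sequence, the team wins: Players 2 and 3 write $w_t$ when started at tick $t$, and Player 1 announces ${\sf last}$ at tick $N$.

Conversely, suppose that the team wins. Fix one action for each option of chance. The play in which chance always waits reaches $F$, so on this play Player 1 announces ${\sf last}$ at some tick $N$. The words $u_t$ and $u'_t$ that Players 2 and 3 write when started at tick $t$ depend only on $t$. The checks give $u_t=u'_t$ for $t\le N$, and $(u_t,u'_{t+1})\in{\sf Succ}$ for $t<N$. Also $u_0$ is initial and $u_N$ is halting. So $M$ halts.

For $n>3$ we add players whose moves have no effect. □

### A.3 Proof of Lemma 10

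**Construction.** Let $M$, $\Gamma$ and ${\sf Succ}$ be as above, and let $n=2$. Player 1 has a single observation, so the distribution of his actions does not depend on Player 2. In each round Player 2 moves first. In an initial round he chooses the *honest* or the *cheating* mode. The set $T_2$ contains every state outside a sink ${\sf Doom}$. The set $T_1$ also excludes the states of the cheating mode.

The play then consists of successive runs, whose rounds are numbered from $0$. In a run, Player 1 plays, one letter per round, a *script*
$$(t,\kappa,w)\ =\ {\sf wait}^t\,\kappa\,w\,\#,\qquad\kappa\in\{{\sf same},{\sf next},{\sf last}\},\ w\in\Gamma^*.$$
One more round follows, in which his action is arbitrary, and then the run ends. He may also wait or write forever. Any action outside this format leads to ${\sf Doom}$.

In the *honest mode*, Player 2 observes only the ends of runs and a start signal. The signal comes after round $t$ if $\kappa\ne{\sf next}$, and after round $t+1$ if $\kappa={\sf next}$. His next $|w|+1$ actions must spell $u\#$, where $u=w$ if $\kappa\ne{\sf next}$, and $(w,u)\in{\sf Succ}$ otherwise. In addition, $w$ must be initial if $t=0$, and halting if $\kappa={\sf last}$. If this test fails, the run ends in ${\sf Doom}$. The two words are written with bounded offset, so finitely many states suffice.

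In the *cheating mode*, Player 2 observes every action of Player 1, except that ${\sf same}$ and ${\sf next}$ look alike until the run has ended. In any round he may *bet*, and only the first bet of a run counts. In the last round he *answers* ${\sf same}$ or ${\sf next}$. He is *caught*, and the run ends in ${\sf Doom}$, in two cases:

- $\kappa={\sf last}$ and he did not bet before round $t$;
- $\kappa\ne{\sf last}$, his first bet was in round $t$, and his answer is not $\kappa$.

**If $M$ halts.** Let $w_0,\dots,w_N$ be a halting sequence. Independently in each run, Player 1 uses a uniformly chosen script among the following $2N+1$:
$$(t,{\sf same},w_t),\ \ (t,{\sf next},w_t)\quad(t<N),\qquad(N,{\sf last},w_N).$$
Conditioning on his past actions turns this into a strategy in our sense. Player 2 chooses the honest mode, and writes $w_t\#$ if the start signal comes after round $t$. All tests succeed, so condition 1 holds.

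Player 2 loses only in ${\sf Doom}$, and in the honest mode so does Player 1. Now fix an observation-based deviation that cheats, and a history at the start of a run. Let $b\in\mathbb N\cup\{\infty\}$ be the round of the first bet if Player 1 keeps waiting.

If $b\ge N$, the script $(N,{\sf last},w_N)$ catches Player 2. If $b<N$, the scripts $(b,{\sf same},w_b)$ and $(b,{\sf next},w_b)$ give him the same signals until he answers, so one of them catches him. Each run thus ends in ${\sf Doom}$ with conditional probability at least $1/(2N+1)$. The profile is a weak RDE, and hence a secure equilibrium with payoffs $(1,1)$.

**If $M$ does not halt.** Let $\Lambda$ be any profile that satisfies condition 1, and let $\nu_2$ be a selection of $\lambda_2$. Then $\nu_2$ chooses the honest mode, and Player 1 almost surely respects the format. Let $\pi$ be a sequence of actions of Player 1 that has positive probability and after which a run starts. Let $Z_\pi$ be the set of finite scripts that have positive probability after $\pi$. By condition 1, all of them pass the test against $\nu_2$.

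We claim that there is $b\in\mathbb N\cup\{\infty\}$ such that $Z_\pi$ contains

- no script $(t,{\sf last},w)$ with $t\le b$, and
- no pair of scripts $(b,{\sf same},w)$ and $(b,{\sf next},w)$ with the same $w$.

If no script in $Z_\pi$ uses ${\sf last}$, take $b=\infty$. Otherwise take $(N,{\sf last},w_N)\in Z_\pi$ with $N$ minimal, and suppose that no $b<N$ works. Then for each $t<N$ there is $w_t$ such that both $(t,{\sf same},w_t)$ and $(t,{\sf next},w_t)$ are in $Z_\pi$.

Let $f(t)$ be the infinite sequence that $\nu_2$ writes in this run if he receives the start signal after round $t$ and observes nothing further. The tests for ${\sf same}$ and ${\sf last}$ show that $f(t)$ begins with $w_t\#$ for all $t\le N$. The tests for ${\sf next}$ show that, for $t<N$, the sequence $f(t+1)$ begins with $u\#$ for some $u$ with $(w_t,u)\in{\sf Succ}$. So $u=w_{t+1}$. Since $w_0$ is initial and $w_N$ is halting, $M$ halts. This contradiction proves the claim.

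A cheating Player 2 knows $\pi$ at the start of each run. He bets in round $b$. If Player 1 then plays a script $(b,\kappa,w)\in Z_\pi$, the word $w$ determines $\kappa$, and he answers correctly. No other script in $Z_\pi$ can catch him. This observation-based deviation makes Player 2 win and Player 1 lose with probability one. So $\Lambda$ is neither a weak RDE nor a secure equilibrium.

For $n>2$ we add players who share the objective of Player 2 and whose moves have no effect and are not observed by the others. □
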